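# Random pulse shapes reduce counting losses in γ spectrometry: the optimal low-noise exponent for generic pulse envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how reliably the photons of a Poisson source can be counted when their pulses pile up and the signal is sampled in white Gaussian noise. Each pulse has an unknown bounded energy and an unknown shape, drawn with positive density from a known $C^2$ family with $p$ parameters and finite duration. Let $\varepsilon$ be the noise level. If two photons can have the energy of one, every method miscounts a record of length $L$ with probability at least of order $\min(1,L\varepsilon^{(p+1)/2})$. A sparsest-fit estimator attains this exponent as $\varepsilon\to0$, at any fixed activity and without a separation assumption, provided the number of samples per pulse lies between $\log^4(1/\varepsilon)$ and a power of $1/\varepsilon$. This upper bound holds for almost every common pulse envelope, when the shapes are either strongly identifiable or gamma shapes with two free parameters. With faster sampling it also holds for an explicit one-parameter gamma family. Shape variability therefore helps: for gamma pulses with a generic envelope, it raises the optimal exponent from $1/2$ to $3/2$. The estimator is combinatorial, and no fast implementation is claimed.

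## I. Introduction

A spectrometer turns each incoming photon into an electrical pulse, and the activity of the source is measured by counting these pulses. The noise-free signal is the shot noise

$$F(t)=\sum_j E_j\,\varphi_{\theta_j}(t-T_j),\tag{1}$$

where the arrival times $T_j$ form a Poisson process of intensity $\lambda$, the $E_j$ are the energies, and the parameters $\theta_j$ describe the shapes. Overlapping pulses, or pileups, cause counting losses.

Sepulcre, Trigano and Ritov [1] proposed to separate pileups by non-negative LASSO on a dictionary of gamma shapes. They identified two obstacles. First, shapes vary from photon to photon, so no finite dictionary contains them. Second, the signal is sampled, which led them to use the number of occupied sampling intervals as the ideal benchmark. Their bounds are expressed through the output of the LASSO. They leave open how small the counting loss can be made, and what each obstacle costs.

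Pileup corrections based on the distribution of the signal [2], [3] estimate features of the source without counting the photons of a given record. McLean, Pauley and Manton [4] analyze the Neyman–Pearson detector and show that pileup eventually limits methods that decide on individual pulses. For a single known shape, positive spikes can be recovered without the usual separation condition [5], [6], [7]. In the worst case, counting $k$ sources requires a spacing of order $\varepsilon^{1/(2k-2)}$ [8], [9]. Related results give minimax rates for finite mixtures [10] and for the order of separated Gaussian mixtures [11], and Bayes localization errors for a fixed number of sources with random phases [12]. The idea that distinguishing features help to separate sources appears in [13] and [14]. To our knowledge, the optimal probability of miscounting a Poisson stream with random shapes has not been determined.

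We determine its exponent in the settings of Section II. The mechanism is that two photons are confused only if their times and all $p$ shape parameters agree to within about $\sqrt\varepsilon$. This happens at rate $\varepsilon^{(p+1)/2}$. The difficulty is to show that no other ambiguity is more frequent. Pileups of every multiplicity occur, and a competing explanation may rearrange all their pulses. Moreover, gamma shapes violate the strong identifiability condition used in mixture theory [15].

The proof uses the moment-matrix rank argument of [16], [17], compactness and clustering arguments in the spirit of [10], and random perturbations in the spirit of [18], [19]. The new steps are a reduction of the whole stream to clusters of bounded size, and a sharp estimate of the volume of ambiguous gamma clusters.

Section II gives the model and the estimator. Section III states the results, and Section IV applies them to the questions raised in [1]. Proofs are in the appendices.

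## II. Sparsest-fit method for photon counting

### A. Model and assumptions

The pulse duration is the unit of time. Let $\Theta\subset\mathbb R^p$ be a compact box with nonempty interior, or a point if $p=0$, and put

$$d=p+1.$$

The known function $(t,\theta)\mapsto\varphi_\theta(t)$ is nonnegative, is $C^2$ on $\mathbb R\times\Theta$, and vanishes for $t\notin[0,1]$. No $\varphi_\theta$ is identically zero.

The photons $(T_j,\theta_j,E_j)$, $1\le j\le M$, form a Poisson process on $[0,L]\times\Theta\times[E_{\min},E_{\max}]$ with intensity $\lambda f(\theta,E)$. Here $L\ge1$ is an integer, $0<2E_{\min}<E_{\max}$, and the probability density $f$ is bounded above and away from zero. Both $\lambda$ and $f$ are fixed and unknown. With $n$ samples per unit time, we observe

$$y_i=F(i/n)+\sigma\xi_i,\qquad 0\le i<n(L+1),$$

where the $\xi_i$ are independent standard Gaussian variables, independent of the photons. Set

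$$\varepsilon=\sigma/\sqrt n,\qquad \ell=\log(1/\varepsilon).$$

For the upper bounds we fix an integer $B\ge1$ and assume

$$\ell^4\le n\le\varepsilon^{-B}.\tag{2}$$

This allows vanishing noise with slowly growing $n$. For $B\ge3$ it also allows fixed noise with $n\to\infty$.

We write $\varphi_\theta=\chi\psi_\theta$, where the *envelope* $\chi$ is common to all pulses. It replaces the hard truncation used in [1]. Fix a closed interval $J\subset(0,1)$ such that $\psi$ is positive and real analytic near $J\times\Theta$. Fix also an envelope $\chi_0$ that is positive on $J$ and gives a family as above, and an integer $r\ge2$.

*Almost every envelope* means $\chi=\chi_0+g$, where $g$ is a $C^r$ function supported in $J$, $|g|<\chi_0$ on $J$, and $g$ lies outside a shy set. A Borel set is *shy* if some compactly supported probability measure gives zero mass to all its translates [18]. Shy sets have empty interior, so $g$ can be arbitrarily small. The interval $J$ can be arbitrarily short.

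The upper bounds hold in each of three settings.

- **(S1) Strongly identifiable shapes, almost every envelope.** The functions $\partial_\theta^\beta\psi_\theta$, indexed by $(\beta,\theta)\in\mathbb N^p\times\Theta$, are linearly independent on $J$. This includes $p=0$.
- **(S2) Gamma shapes, almost every envelope.** Here $\theta=(a,b)$ ranges over any box and $\psi_\theta(t)=c(\theta)t^ae^{-bt}$, with $c$ positive and analytic.
- **(S3) An explicit family.** Here $\varphi_a(t)=\chi(t)t_+^ae^{-bt}$ with $b$ fixed, and $a$ ranges over a compact interval in $(2,\infty)\setminus\mathbb N$. The envelope is any nonnegative $C^\infty$ function that equals $1$ near $0$ and vanishes on $[1,\infty)$. In addition, $n\ge\varepsilon^{-1/B}$.

Setting (S2) is not contained in (S1), because $-\partial_b(t^ae^{-bt})=t^{a+1}e^{-bt}$.

### B. Additional notations

We write $x=(T,\theta)$. A *configuration* is a finite list of photons in the parameter space above, identified with the measure $\mu=\sum_jE_j\delta_{x_j}$. Its number of photons is $|\mu|$ and its signal (1) is $F_\mu$. The notation $F_\nu$ extends linearly to signed measures. The *window* $[q,q+1)$, $q\in\mathbb Z$, carries the norm

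$$\|F\|_q^2=\frac1n\sum_{q\le i/n<q+1}F(i/n)^2$$

and the associated inner product.

A configuration is *regular* if its ordered arrival times satisfy

$$T_{j+k}-T_j\ge\varepsilon^{d/(2k)}\quad\text{for all }j\text{ and all }k\ge1.\tag{3}$$

This is a constraint used by the estimator, and is not assumed of the source. Taking $k=\lceil d\ell/2\rceil$ shows that a regular configuration has $O(\ell)$ photons per unit time. Taking $k=\lceil d/\eta\rceil$ shows that it has at most $\lceil d/\eta\rceil$ photons in any interval of length $\varepsilon^\eta$.

The constants $c,C>0$ never depend on $\varepsilon$, $n$ or $L$.

### C. Overview of the estimation procedure

1. For $q=0,\dots,L$, compute the minimum $S_q$ of $\|y-F_\mu\|_q^2$ over regular configurations.
2. Call a regular configuration $\mu$ *acceptable* if $\|y-F_\mu\|_q^2\le S_q+\varepsilon^2\ell^3$ for all these $q$.
3. Let $\widehat M$ be the smallest size of an acceptable configuration, or $0$ if there is none.

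For very long records we first cut the signal at idle periods. Let $A_0=E_{\min}\min_\theta\int\varphi_\theta$. An integer $q\in[1,L-1]$ is a *cut* if

$$\frac1n\sum_{q-1\le i/n<q+2}y_i<A_0/2.$$

The endpoints $0$ and $L+1$ also count as cuts. Between consecutive cuts $q<q'$, apply steps 1–3 to the windows in $[q,q')$, with arrival times restricted to $[q,q'-1]$. Let $\widetilde M$ be the sum of the resulting counts, and put $\widetilde\lambda=\widetilde M/L$.

Neither estimator uses $\lambda$ or $f$.

## III. Theoretical results

### A. Unavoidable errors and stability of the count

Let $R=\inf\Pr(M^*\ne M)$, where the infimum is over all estimators $M^*$ based on $y$, including those that know $\lambda$ and $f$.

**Proposition 1.** *For every pulse family of Section II-A, every $n\ge1$ and every $0<\varepsilon\le1$,*

$$R\ge c\min(1,L\varepsilon^{d/2}).$$

*Moreover, $R\to1$ whenever $L\varepsilon^{d/2}\to\infty$. If the shapes are instead drawn from a fixed finite dictionary, both statements hold with $d=1$.*

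*Proof:* See Appendix B.

The next proposition is the main step. Unless it contains one of a rare collection of small groups, a configuration cannot be imitated with fewer photons.

**Proposition 2.** *Assume (2) and one of (S1)–(S3), and let $\gamma>0$. There is an integer $K$ such that, for all small $\varepsilon$, certain groups of at most $K$ photons arriving within one time unit can be designated as critical, with the following properties.*

1. *The expected number of critical groups with a member in a given window is at most $\varepsilon^{d/2-\gamma}$.*
2. *If $\mu$ and $\mu'$ are regular, $\mu$ contains no critical group, and*

$$\|F_\mu-F_{\mu'}\|_q\le\varepsilon\ell^2\quad\text{for all }q,\tag{4}$$

*then $|\mu'|\ge|\mu|$.*

*Proof:* See Appendix C.

### B. Optimal counting and activity estimation

**Theorem 1.** *Assume (2) and one of (S1)–(S3). For every $\lambda>0$ and $\gamma>0$ there is $\varepsilon_0>0$, independent of $n$ and $L$, such that for $\varepsilon<\varepsilon_0$,*

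$$c\min\bigl(1,L\varepsilon^{(p+1)/2}\bigr)\le R\le\Pr(\widehat M\ne M)\le L\,\varepsilon^{(p+1)/2-\gamma}.$$

*In particular, $R=\varepsilon^{(p+1)/2+o(1)}$ for fixed $L$. If $L=\lceil\varepsilon^{-v}\rceil$ with $0\le v<(p+1)/2$, then $\widehat M=M$ with probability tending to one. If $v>(p+1)/2$, every estimator is wrong with probability tending to one.*

*Proof:* See Appendix D.

The exponent does not depend on the activity, although $\varepsilon_0$ does. Beyond the threshold length the count cannot be exact, but the errors remain rare.

**Theorem 2.** *Under the assumptions of Theorem 1, for all small $\varepsilon$ and all $L\ge1$,*

$$\mathbb E\,\bigl|\widetilde\lambda-M/L\bigr|\le\varepsilon^{(p+1)/2-\gamma}.$$

*Proof:* See Appendix D.

The reference $M/L$ is the maximum likelihood estimator of $\lambda$ for an observer who sees every arrival time.

## IV. Applications

### A. Gamma pulses

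If only one of $a,b$ varies, the shapes $t^ae^{-bt}$ satisfy (S1). Their derivatives then have the form $t^a(\log t)^je^{-bt}$ with $b$ fixed, or $\pm t^{a+j}e^{-bt}$ with $a$ fixed. In each case they have distinct growth orders at infinity, so they are linearly independent. For a record of fixed length, Theorem 1 gives the following.

| Random shape parameters | Optimal miscount probability | Envelopes covered |
|---|---|---|
| none | $\varepsilon^{1/2+o(1)}$ | almost every |
| $a$ or $b$ | $\varepsilon^{1+o(1)}$ | almost every, and those of (S3) |
| $a$ and $b$ | $\varepsilon^{3/2+o(1)}$ | almost every |

The simulations of [1] compare shapes drawn from a finite dictionary with shapes whose two parameters are drawn from a continuum. The second case is used there as a test of robustness. With a generic $C^2$ envelope and small enough noise, it is statistically the easier of the two. Its optimal error is $\varepsilon^{3/2+o(1)}$, whereas any fixed finite dictionary forces an error of at least $c\varepsilon^{1/2}$.

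### B. The sampling benchmark

The benchmark $\lambda_{\rm opt}$ of [1] counts occupied sampling intervals. As $L\to\infty$ it converges to

$$n(1-e^{-\lambda/n})=\lambda-\frac{\lambda^2}{2n}+O(n^{-2}).$$

Take $n=\lceil\ell^4\rceil$ in (S1) or (S2). The benchmark then loses a fraction of order $\log^{-4}(1/\varepsilon)$ of the photons, while the loss in Theorem 2 is a power of $\varepsilon$. Thus $\lambda_{\rm opt}$ is not a limit on what can be learned from the samples: photons arriving in the same sampling interval can usually be counted.

## V. Conclusion

In the settings (S1)–(S3), each continuously varying shape parameter improves the optimal miscount probability by a factor $\varepsilon^{1/2+o(1)}$, at any fixed activity. The results are asymptotic and require the pulse family to be known. Two questions remain open. One is whether the exponent $3/2$ holds for a prescribed smooth envelope. The other is whether a fast algorithm attains it.

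## Appendix A. Technical lemmas

Let $J'$ be the middle half of $J$. For a signed measure $\nu$ in the variable $x=(T,\theta)$, define

$$H_m(t)=\int(t-T)^m\psi_\theta(t-T)\,d\nu.$$

In the first lemma, $J$ may be any compact interval.

**Lemma 1.** *Let $\psi$ be analytic near $J\times\Theta$ and satisfy the independence condition of (S1). Put $X=[-|J|/4,|J|/4]\times\Theta$. For each $K$ there are $Q$, $h_0>0$ and $C$ with the following property. If $\nu$ has at most $K$ atoms, all in $[-h_0,h_0]\times\Theta$, and $S\subset J'$ is $h_0$-dense in $J'$, then*

$$\Bigl|\int P\,d\nu\Bigr|\le C\|P\|_{C^K(X)}\max_{m\le Q}\ \sup_{t\in S}|H_m(t)|$$

*for every smooth $P$. If all the functions $\partial_t^i\partial_\theta^\beta\psi_\theta$ are linearly independent, one can take $Q=0$.*

*Proof:* We use Kergin interpolation [20], [21]. Given $K$ points of the box $X$, there is a polynomial of degree less than $K$ that agrees with $P$ at these points and has coefficients bounded by $C\|P\|_{C^K(X)}$, uniformly in the points. Hence

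$$\Bigl|\int P\,d\nu\Bigr|\le C\|P\|_{C^K(X)}\|\nu\|_*,\qquad\|\nu\|_*=\max_{|\beta|<K}\Bigl|\int x^\beta d\nu\Bigr|.\tag{5}$$

It remains to bound $\|\nu\|_*$. If this is impossible, there are counterexamples $\nu_j$ with $Q=j$, $h_0=1/j$ and $\|\nu_j\|_*=1$, for which $\max_m\sup_S|H_m|\to0$.

Along a subsequence the positions of the atoms converge. By (5), we may also assume that $\nu_j$ converges weak-* in the dual of $C^K(X)$ to a nonzero distribution $D$. Its support is a finite subset of $\{0\}\times\Theta$. Therefore

$$D=\sum_{i=0}^kD_i\,\partial_T^i\big|_{T=0},$$

where each $D_i$ is a finite combination of point derivatives in $\theta$, and $D_k\ne0$.

The sets $S$ become dense, so $D$ annihilates $(t-T)^m\psi_\theta(t-T)$ for all $m$ and all $t\in J'$. It therefore annihilates $T^k\psi_\theta(t-T)$. This gives $D_k[\psi_\theta(t)]=0$ on $J'$, and then on $J$ by analyticity, which contradicts independence. Under the stronger hypothesis, $m=0$ already gives a contradiction. ∎

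In the next two lemmas all points lie in a fixed bounded region. A *test product* is a product of at most $2K$ affine functions, each with unit gradient and with a zero in that region. The empty product is $1$.

**Lemma 2.** *Let $\mu$ have $k\le K$ atoms $z_i$ with weights at least $w>0$, and let the signed measure $\mu'$ have fewer than $k$ atoms. Suppose $|\int P\,d(\mu-\mu')|\le\zeta$ for every test product. For each $i$, let $P_i$ be a test product with at most $K$ factors that vanishes at all $z_j$, $j\ne i$. Then $\min_iP_i(z_i)^2\le K\zeta/w$. In particular,*

$$\min_i\prod_{j\ne i}|z_i-z_j|^2\le K\zeta/w.\tag{6}$$

*Proof:* The matrix $(\int P_iP_j\,d\mu)$ is diagonal, with entries at least $wP_i(z_i)^2$. The matrix $(\int P_iP_j\,d\mu')$ is singular. Their difference has norm at most $k\zeta$, which proves the first claim. For (6), use one factor for each $j\ne i$, vanishing at $z_j$ and with gradient pointing towards $z_i$. ∎

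Write $\Gamma_\theta(u)=u^ae^{-bu}$ for $\theta=(a,b)$.

**Lemma 3.** *Consider $k\le K$ "true" points $(z_j,\theta_j)\in\mathbb R^2\times\Theta$, with distinct $z_j$ and with weights in a fixed compact subset of $(0,\infty)$. Subtract fewer than $k$ "rival" points with real weights, obtaining a signed measure $\nu$. Suppose that, for every test product $P$ on $\mathbb R^2$,*

$$\Bigl\|\int P(z)\,\Gamma_\theta(\cdot)\,d\nu\Bigr\|_{C^2(J)}\le\zeta,\tag{7}$$

*with $\zeta$ small. Then $k\ge2$, and $(z_j,b_j)_{j\le k}$ belongs to a set $\mathcal Z_k(\zeta)$ that does not depend on the rival points or on the weights. This set is invariant under common translations of the $z_j$. For each $0<\kappa<1$, its volume in any fixed bounded region is $O(\zeta^{3\kappa/2})$.*

*Proof:* Taking $P=1$ excludes $k=1$. Adding points of weight zero, we may assume that there are exactly $k-1$ rival points.

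Seen from a true point $z_i$, let $v_1,\dots,v_{k-1}$ be the vectors to the other true points, ordered by their lengths $m_1\le\dots\le m_{k-1}$. Let $s_j$ be the absolute sine of the angle between $v_j$ and $v_{j+1}$. Define

$$G_i=m_1\prod_{j=1}^{k-1}m_j\prod_{j=1}^{k-2}s_j,\qquad\Pi_i=\prod_{j=2}^{k-1}m_j.$$

Let $V$ be the smallest of the numbers $(b_i-b_j)^2$ and $|(b_i-b_j)(b_j-b_q)(b_q-b_i)|$, over distinct true indices. We prove that

$$\min_iG_i\le C\zeta\qquad\text{and}\qquad V\min_i\Pi_i^2\le C\zeta,\tag{8}$$

and we let $\mathcal Z_k(\zeta)$ be the set defined by (8).

*Step 1: the first inequality.* The line through neighbors $j$ and $j+1$ lies at distance $m_jm_{j+1}s_j/|v_j-v_{j+1}|\ge m_js_j/2$ from $z_i$.

Group the neighbors either as $(1,2),(3,4),\dots$ or as $(1),(2,3),(4,5),\dots$. Give each pair the affine factor that vanishes on its line. Give each single neighbor the factor used for (6). This yields two test products that vanish at all the neighbors. The product of their absolute values at $z_i$ is at least $cG_i$, so one of them satisfies $P_i(z_i)^2\ge cG_i$. Now fix $u\in J$ in (7) and apply Lemma 2.

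*Step 2: a true point whose rivals are not too close.* Join two points, true or rival, if their $z$-distance is at most $\rho$. As $\rho$ decreases to zero, the components split. At each split, follow a component with more true than rival points. The final component contains a true point, which we label $z_0$.

Number its true neighbors by their distances $m_j$ from $z_0$, and the rivals by their distances $m_1'\le\dots\le m_{k-1}'$. At $\rho=m_j'$, the component of $z_0$ has at least $j$ rivals, hence at least $j+1$ true points. Its diameter is at most $2k\rho$. Thus

$$m_j'\ge m_j/(2k).\tag{9}$$

Below, to *remove* a point means to include in $P$ the factor that vanishes there and has gradient pointing towards $z_0$.

*Step 3: the second inequality when $k=2$ or $m_1\le m_2/(8k)$.* Remove all true neighbors and all rivals of index at least $2$. By (9), $P(z_0)\ge c\Pi_0^2$. Every removed point is at distance at least $4m_1$ from $z_0$. Hence $P(z_1)/P(z_0)$ lies in a fixed compact subset of $(0,\infty)$. Dividing (7) by $P(z_0)$ gives

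$$\sup_J|c_0\Gamma_{\theta_0}+c_1\Gamma_{\theta_1}-c'\Gamma_{\theta'}|\le C\zeta/\Pi_0^2,$$

where $c'$ is real and $c_0,c_1$ lie in a fixed compact subset of $(0,\infty)$.

We claim that the left side is at least $c|\theta_0-\theta_1|^2$, which is at least $cV$. Otherwise it is $o(|\theta_0-\theta_1|^2)$ along a sequence with $\theta_0\ne\theta_1$. Then $c'$ is bounded, and we may assume that all parameters converge. Distinct functions $\Gamma_\theta$ are linearly independent and the limits of $c_0,c_1$ are positive, so $\theta_0,\theta_1,\theta'$ have a common limit.

On a box in which $a$ varies by less than $1$, the family $\Gamma$ satisfies the independence condition of (S1). Indeed, the functions $u^{a+i}(\log u)^je^{-bu}$ then have distinct growth orders. Apply Lemma 1 on such a box around the limit, with all $T=0$, and then apply (6) in the $\theta$-plane. This gives $|\theta_0-\theta_1|^2=o(|\theta_0-\theta_1|^2)$, a contradiction.

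*Step 4: the second inequality when $k\ge3$ and $m_1>m_2/(8k)$.* Remove every rival, and the true neighbors of index at least $3$. By (9),

$$P(z_0)\ge c\,m_1m_2\prod_{j\ge3}m_j^2\ge c\,\Pi_0^2.$$

So a function $\Phi=c_0\Gamma_{\theta_0}+c_1\Gamma_{\theta_1}+c_2\Gamma_{\theta_2}$ with $c_0\ge c\Pi_0^2$ has $C^2(J)$ norm at most $\zeta$. Taking Wronskians,

$$c_0\,W(\Gamma_{\theta_0},\Gamma_{\theta_1},\Gamma_{\theta_2})=W(\Phi,\Gamma_{\theta_1},\Gamma_{\theta_2})=O(\zeta)\quad\text{on }J.$$

The Wronskian on the left, divided by $\Gamma_{\theta_0}\Gamma_{\theta_1}\Gamma_{\theta_2}$, is a polynomial of degree at most $3$ in $1/u$. Its constant term is $\pm(b_0-b_1)(b_1-b_2)(b_2-b_0)$. Its largest absolute value on $J$ is therefore at least $cV$. This completes the proof of (8).

*Step 5: the volume.* By (8), $G_i\Pi_{i'}V^{1/2}\le C\zeta^{3/2}$ for some $i,i'$. By Markov's inequality, it suffices to show that $V^{-\kappa/2}$ is locally integrable in the $b_j$, and that $(G_i\Pi_{i'})^{-\kappa}$ is locally integrable in the $z_j$.

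For $V$, the pair terms $|b_i-b_j|^{-\kappa}$ are locally integrable. For a triple with absolute differences $\Delta_1,\Delta_2,\Delta_3$, use

$$(\Delta_1\Delta_2\Delta_3)^{-\kappa/2}\le\sum_{i<j}(\Delta_i\Delta_j)^{-3\kappa/4}.$$

For the $z_j$, we use the following bound, which holds uniformly over lines $\mathcal L$ and points $w$:

$$\int_{|v|\le C}\bigl(\operatorname{dist}(v,\mathcal L)\,|v-w|\bigr)^{-\kappa}dv\le C.\tag{10}$$

To see it, bound $|v-w|$ below by its component along $\mathcal L$. The integral then factors into two convergent one-dimensional integrals.

Fix $z_i$ and one ordering of its neighbors, and then drop the ordering constraint from the domain of integration. Note that $m_js_{j-1}=\operatorname{dist}(v_j,\mathbb Rv_{j-1})$ and $m_js_j=\operatorname{dist}(v_j,\mathbb Rv_{j+1})$.

If $i'=i$, then $G_i\Pi_i=m_1^2\prod_{j\ge2}(m_js_{j-1})m_j$. Integrate $v_{k-1},\dots,v_2$ in this order, using (10). What remains is $\int|v_1|^{-2\kappa}dv_1<\infty$.

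Suppose instead that $i'$ is neighbor number $q$. The product $\Pi_{i'}$ omits the smallest distance from $z_{i'}$, so $\Pi_{i'}\ge\prod_{j\ne q}|v_j-v_q|$. Hence

$$G_i\Pi_{i'}\ge m_1m_q\prod_{j>q}\bigl(m_js_{j-1}|v_j-v_q|\bigr)\prod_{j<q}\bigl(m_js_j|v_j-v_q|\bigr).$$

Integrate $v_{k-1},\dots,v_{q+1}$ and then $v_1,\dots,v_{q-1}$, using (10) each time. When $q>1$, the extra factor $m_1$ is handled by

$$m_1|v_1-v_q|\ge\tfrac12m_q\min(|v_1|,|v_1-v_q|).$$

For every $q$, what remains is at most $C\int|v_q|^{-2\kappa}dv_q<\infty$. ∎

## Appendix B. Proof of Proposition 1

Let $\Lambda$ be the intensity measure of the photons. For small $\delta$, call two photons *close* if $|x-x'|\le\delta$ and $E+E'\le E_{\max}$. The $\Lambda\otimes\Lambda$ measure $\mathfrak m$ of the close pairs is of order $L\delta^d$.

Draw a close pair from this measure, normalized. Its *merger* is the photon with energy $E+E'$ and position $(Ex+E'x')/(E+E')$. By Taylor's formula, merging changes the signal by $O(\delta^2)$ on an interval of length at most $2$. It therefore changes the law of $y$ by at most $C\delta^2/\varepsilon$ in total variation, whatever the other photons are.

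For fixed $E$, $E'$ and $x'-x$, the merged position is a translate of $x$. So the merger has a density with respect to $\Lambda$ that is bounded by $C\delta^d/\mathfrak m\le C/L$.

Add either the merger or the pair to an independent Poisson configuration, and call the resulting laws $\Pr_1$ and $\Pr_2$. By the Mecke formula [22], they have densities $Z_1$ and $Z_2$ with respect to the Poisson law. Here $Z_1$ is the sum of the merger density over the photons, and $Z_2$ is the number of ordered close pairs divided by $\mathfrak m$. The same formula gives

$$\operatorname{Var}Z_1\le C/L,\qquad\operatorname{Var}Z_2\le\frac{2\mathfrak m+C\delta^d\mathfrak m}{\mathfrak m^2}\le C/\mathfrak m.\tag{11}$$

Take $\delta=c\min(\sqrt\varepsilon,L^{-1/d})$ with $c$ small. The two observations can be coupled to agree with probability at least $1/2$, while the counts differ. For any estimator, the Cauchy–Schwarz inequality and (11) give

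$$\tfrac12\le{\Pr}_1(\text{error})+{\Pr}_2(\text{error})\le C\sqrt{\Pr(\text{error})/\mathfrak m}.$$

This proves the first claim.

If $L\varepsilon^{d/2}\to\infty$, choose $\delta=o(\sqrt\varepsilon)$ with $\mathfrak m\to\infty$. Fix an integer $N$, add $N$ independent close pairs, and merge the first $j$ of them, for $j=0,\dots,N$. Applying (11) to one addition at a time shows that each resulting law is within $o(1)$ of the Poisson law in total variation.

The $N+1$ observations can be coupled to agree with probability $1-o(1)$, and their counts are all different. Hence $1-R\le1/(N+1)+o(1)$. Since $N$ is arbitrary, $R\to1$.

For a finite dictionary, use only close pairs in which both photons have one fixed shape of positive probability. The same proof applies with $x=T$. ∎

## Appendix C. Proof of Proposition 2

Fix a small rational $\eta>0$ and let $K=2\lceil d/\eta\rceil$. Let $\mu,\mu'$ be regular and satisfy (4). Put $\nu=\mu-\mu'$, keeping the photons of the two lists as distinct points. Any interval of length $\varepsilon^\eta$ contains at most $K$ of their times.

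### 1) Reduction to clusters

A *cluster at scale $h$* is a nonempty set of these points whose times have diameter at most $h$ and lie more than $7h$ from all the other times.

Every point belongs to a cluster at some dyadic scale $h\in[\varepsilon^{2\eta},\varepsilon^\eta]$. To see this, let $T_0$ be its time. Let $h_1$ be the largest power of $2$ not exceeding $\varepsilon^\eta/16$, and put $h_{i+1}=h_i/16$. The $K$ sets

$$\{T:\ h_i/2<|T-T_0|\le8h_i\},\qquad i=1,\dots,K,$$

are disjoint and together contain at most $K-1$ points. One of them is empty, and for that $i$ the points within $h_i/2$ of $T_0$ form a cluster.

If two clusters meet, the one with the smaller scale is contained in the other. The maximal clusters therefore partition the points. If $|\mu'|<|\mu|$, some cluster contains more photons of $\mu$ than of $\mu'$. We call such a cluster *deficient*.

### 2) A generic envelope isolates each cluster

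**Lemma 4.** *For almost every envelope, the following holds for every small rational $\eta$, every $Q$, and all small $\varepsilon$. Put $\zeta=\varepsilon^{1-(2r+6)\eta}$. Let $n$ satisfy (2), let $\nu$ be as above, and let $\mathcal C$ be a cluster at a dyadic scale $h\in[\varepsilon^{2\eta},\varepsilon^\eta]$ containing a point with time $T_0$. Define $H_m$ from the restriction of $\nu$ to $\mathcal C$. Then $\max_{m\le Q}|H_m(t)|\le C\zeta$ at all but $Cn/\ell$ of the sample times $t\in T_0+J'$.*

*Proof:* Regularity is used only through the bound of $O(\ell)$ points per unit time, and the argument tolerates constant factors in the hypotheses. We may therefore restrict to integer $\ell$. A countable union over $\eta$, $Q$ and $B$ allows us to fix these too.

*The random perturbation.* Let $\omega$ be a smooth function equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. For an arbitrary $C^r$ function $g_0$ supported in $J$, set

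$$g(t)=g_0(t)+\sum_{h,i,m}w_mh^{r+2}\,U_{h,i,m}\,t^m\omega(t/h-i).$$

The sum is over dyadic $h$, integers $i$ such that $[(i-3)h,(i+3)h]\subset J$, and integers $m\ge0$. The variables $U_{h,i,m}$ are independent and uniform on $[-1,1]$. The constants $w_m>0$ decrease fast enough for the series to converge normally in $C^r$. The law of $g-g_0$ then has compact support and does not depend on $g_0$.

*Discretization.* After an integer translation, $T_0\in[0,1)$. Only the $O(\ell)$ points within distance $1$ of $T_0$ affect $F_\nu$ on $T_0+J'$. Round their coordinates and weights to a grid of mesh $\varepsilon^2$. For any given $g$, this changes $F_\nu$ and the $H_m$ on that interval by $O(\ell\varepsilon^2)$.

A *datum* consists of the rounded points, the subset $\mathcal C$, the marked point with time $T_0$, the numbers $n$ and $h$, and the range of sample times in $T_0+J'$. There are at most $e^{C\ell^2}$ data.

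*Independent sample times.* Fix a datum. Call a sample time $t$ *large* if $|H_{m(t)}(t)|>\zeta$ for some $m(t)\le Q$. Suppose there are at least $2n/\ell$ large times. Put $N=\lceil\ell^{3/2}\rceil$, and call a set of $N$ large times *separated* if

$$|t-t'-(T_j-T_0)|>4h$$

for all distinct $t,t'$ in the set and all points $j$ of the datum.

Each chosen time excludes at most $C\ell(hn+1)$ sample times. By (2), $CN\ell(hn+1)<n/\ell$ for small $\varepsilon$. We can thus extract separated sets greedily as long as $n/\ell$ large times remain. This gives at least $n/(\ell N)$ disjoint separated sets, which do not depend on $g$.

For $t$ in a separated set, let $i(t)$ be the integer nearest to $(t-T_0)/h$. The quantity $\omega((t-T_j)/h-i(t))$ equals $1$ for $j\in\mathcal C$ and $0$ for the other points. So the coefficient of $U_{h,i(t),m(t)}$ in $F_\nu(t)$ is exactly

$$w_{m(t)}h^{r+2}H_{m(t)}(t).$$

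By separation, its coefficient in $F_\nu(t')$ is zero for every other $t'$ in the set.

Condition on all the variables $U$ except these $N$. The $N$ values of $F_\nu$ become independent. The probability that all of them are at most $2\varepsilon\ell^4$ in absolute value is at most

$$\Bigl(\frac{C\varepsilon\ell^4}{h^{r+2}\zeta}\Bigr)^N\le\varepsilon^{\eta N}\le e^{-\eta\ell^{5/2}}.$$

Let $\mathcal A_\ell$ be the closed set of those $g$ for which this happens for some datum and one of its extracted sets. Its probability is at most $e^{C\ell^2-\eta\ell^{5/2}}$. By the Borel–Cantelli lemma, $\limsup_\ell\mathcal A_\ell$ has probability zero for every $g_0$, so it is shy.

*Conclusion.* Let $g$ lie outside this set and let $\ell$ be large. Suppose that, for the original $\nu$, we have $\max_m|H_m|>2\zeta$ at $2n/\ell$ or more sample times. Its datum then has at least $n/(\ell N)$ extracted sets.

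By (4), $|F_\nu|>\varepsilon\ell^4$ at only $O(n/\ell^4)$ sample times in $T_0+J'$. This is fewer than the number of extracted sets, so one of them avoids all those times. Hence $g\in\mathcal A_\ell$, a contradiction. ∎

The sample times at which the bound of Lemma 4 holds are $O(1/\ell)$-dense in $T_0+J'$, as Lemma 1 requires. From now on we take a deficient cluster, translate $T_0$ to $0$, and let $x_1,\dots,x_k$ be its photons from $\mu$.

### 3) Setting (S1)

By Lemmas 4 and 1, the integral of every test product over the cluster is $O(\zeta)$. Lemma 2 gives $k\ge2$ and

$$\min_i\prod_{j\ne i}|x_i-x_j|^2\le C\zeta.\tag{12}$$

Declare a group of $2\le k\le K$ photons arriving within one time unit critical if it satisfies (12). Then property 2 holds.

For $\kappa<1$, the function $|x|^{-d\kappa}$ is locally integrable in $\mathbb R^d$. By Markov's inequality, the critical groups with a member in a given window occupy a volume $O(\zeta^{d\kappa/2})$. The intensity is bounded, so their expected number obeys the same bound. Choosing $\eta$ and $1-\kappa$ small gives property 1.

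### 4) Setting (S2)

Absorb $c(\theta)$ into the signed weights $c_j$ of the cluster. Divide $\mathbb R/\mathbb Z$ into $K+1$ equal half-open arcs. One arc contains none of the values $a_j$ modulo $1$.

Cutting the circle at that arc gives a piecewise translation $a\mapsto\alpha(a)$ with two properties. The values $\alpha_j=\alpha(a_j)$ lie in a fixed interval $I$ of length $K/(K+1)$, and the differences $e_j=a_j-\alpha_j$ are bounded nonnegative integers. There are only $K+1$ such maps. We have

$$t^{a_j}e^{-b_jt}=(-\partial_b)^{e_j}\bigl(t^{\alpha_j}e^{-bt}\bigr)\big|_{b=b_j}.$$

Since $|I|<1$, the family $t^\alpha e^{-bt}$ satisfies the independence condition of (S1) when $\alpha\in I$ and $b$ ranges over a slightly enlarged interval. Approximate each $(-\partial_b)^{e_j}$ by a finite difference. This produces a signed measure with a bounded number of atoms, to which Lemma 1 applies. Letting the difference step tend to zero and using Lemma 4, we obtain

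$$\Bigl|\sum_jc_j(-\partial_b)^{e_j}\widetilde P(T_j,\alpha_j,b_j)\Bigr|\le C\|\widetilde P\|_{C^{K'}}\,\zeta$$

for all smooth $\widetilde P$, with a fixed $K'$.

Take $\widetilde P=P(T,\alpha)\,\partial_u^i(u^\alpha e^{-bu})$, where $P$ is a test product, $u\in J$ and $i\le2$. The result is hypothesis (7), with $z=(T,\alpha)$ and tolerance $C\zeta$. The true points $z_j$ are distinct by (3). Lemma 3 gives

$$(T_j,\alpha(a_j),b_j)_{j\le k}\in\mathcal Z_k(C\zeta).$$

Declare a group arriving within one time unit critical if this holds for one of the $K+1$ maps $\alpha$. Then property 2 holds. Each map is a piecewise translation of bounded multiplicity, so the expected number of critical groups per window is $O(\zeta^{3\kappa/2})$. As $d=3$, property 1 follows.

### 5) Setting (S3)

Here the onset of the pulse replaces Lemma 4. Let $\rho=\varepsilon^{-\eta/(4K)}$. Repeat the construction of clusters with the sets $\{h_i/(2\rho)<|T-T_0|\le2\rho h_i\}$, where $h_1=\varepsilon^\eta/(4\rho)$ and $h_{i+1}=h_i/(4\rho^2)$. If $|\mu'|<|\mu|$, we obtain a deficient cluster of diameter at most $h/\rho$, at distance more than $\rho h$ from the other times, with $\varepsilon^{2\eta}\le h\le\varepsilon^\eta$.

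With $T_0=0$ and $|u|\le2$,

$$e^{bhu}F_\nu(hu)=\sum_{j\in\mathcal C}c_je^{bT_j}h^{a_j}(u-T_j/h)_+^{a_j}+N(u),\tag{13}$$

where $N$ is the contribution of the other points. Since $|\varphi_a^{(m)}(t)|\le C_mt^{-m}$ for $t>0$, we have $N^{(m)}=O(\ell\rho^{-m})$. Thus $N$ is within $\varepsilon$ of a polynomial of bounded degree.

Take $\eta<1/(2B)$, so that $nh\to\infty$. By (4), $|F_\nu|>\varepsilon^{1-2\eta}$ at only $O(n\ell^4\varepsilon^{4\eta})=o(nh)$ grid points in $[-2h,2h]$. This remains true at the ends of the record, outside which $F_\nu=0$. So (13) is $O(\varepsilon^{1-2\eta})$ on an $o(1)$-dense subset of $[-2,2]$.

On $[-2,-1]$ the sum in (13) vanishes. The polynomial is therefore $O(\varepsilon^{1-2\eta})$ on an $o(1)$-dense subset of that interval, and hence on all of $[-2,2]$. It follows that the sum is $O(\varepsilon^{1-2\eta})$ on an $o(1)$-dense subset of $[1,2]$.

The functions $\partial_u^i\partial_a^ju^a$ are linearly independent. Their leading terms are nonzero multiples of $u^{a-i}(\log u)^j$, because $a$ is not an integer. These terms are distinct because $a$ varies by less than $1$.

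Apply Lemma 1 with $J=[1,2]$ and $Q=0$, and then Lemma 2, in the coordinates $(T/h,a)$. The true weights are at least $c\varepsilon^{2\eta\max a}$, and rescaling has only increased distances. We obtain (12) with $\zeta=\varepsilon^{1-(2+2\max a)\eta}$. The proof ends as in (S1). ∎

## Appendix D. Proofs of Theorem 1 and Theorem 2

*Regularity.* A Poisson variable of mean $v$ is at least $k$ with probability at most $v^k/k!$. The expected number of violations of (3) that start in a given window is therefore at most

$$\lambda\sum_{k\ge1}\frac{(\lambda\varepsilon^{d/(2k)})^k}{k!}\le\lambda e^\lambda\varepsilon^{d/2}.$$

*Noise.* On a window, the signal of a regular configuration depends on $O(\ell)$ photons. These signals have a net of mesh $\varepsilon^{B+2}$ in the supremum norm with at most $e^{C\ell^2}$ elements.

For fixed $G$, the variable $\langle\sigma\xi,G\rangle_q$ is Gaussian with variance $\varepsilon^2\|G\|_q^2$. Take a union bound over pairs in the net. To control the rounding error, use the event $\|\sigma\xi\|_q\le\sigma\ell\le\varepsilon^{1-B/2}\ell$. Outside an event of probability at most $2e^{-\ell^2}$, all regular $\mu,\mu'$ then satisfy

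$$|\langle\sigma\xi,F_\mu-F_{\mu'}\rangle_q|\le C\varepsilon\ell\,\|F_\mu-F_{\mu'}\|_q+\varepsilon^2.\tag{14}$$

*Proof of Theorem 1.* Suppose the true configuration $\mu$ is regular and has no critical group, and that (14) holds in every window. Expanding the square gives, for every regular $\mu'$,

$$\|y-F_{\mu'}\|_q^2-\|y-F_\mu\|_q^2\ge\tfrac12\|F_\mu-F_{\mu'}\|_q^2-C\varepsilon^2\ell^2.$$

For small $\varepsilon$ this has two consequences. First, $\mu$ is acceptable, so $\widehat M\le M$. Second, every acceptable $\mu'$ satisfies (4), so Proposition 2 gives $\widehat M\ge M$.

The suppositions fail with probability at most $CL\varepsilon^{d/2-\gamma}$. Since $\gamma$ is arbitrary, the constant can be absorbed. Proposition 1 gives the remaining assertions. ∎

*Proof of Theorem 2.* The noise in a cut test is Gaussian with variance $3\varepsilon^2$. It is smaller than $A_0/4$ in absolute value, except with probability $O(e^{-c/\varepsilon^2})$. For large $n$, each pulse has Riemann sum at least $3A_0/4$. When the noise is that small, a cut at $q$ implies that no photon arrives in $[q-1,q+1]$. Conversely, $q$ is a cut if no photon arrives in $[q-2,q+2]$.

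Call a window *safe* if both of the following hold.

- There is a cut within distance $\ell^2$ on each side of it.
- Within distance $2\ell^2$ of it, there is no violation of (3) and no critical group, and both noise bounds hold.

Disjoint intervals of length $4$ are empty independently, each with probability $e^{-4\lambda}$. Hence

$$\Pr(\text{a given window is unsafe})\le C\ell^2\varepsilon^{d/2-\gamma}+Ce^{-c\ell^2}.$$

Consider a segment $[q,q')$ between consecutive cuts that contains a safe window. Its signal comes exactly from the photons arriving in $[q,q'-1]$, and no other photon arrives in the segment. The proof of Theorem 1 shows that its count is correct.

In every other segment all windows are unsafe. The error there is at most the sum of $N_q+C\ell$ over its windows, where $N_q$ is the true number of arrivals in window $q$. Therefore

$$\mathbb E|\widetilde M-M|\le\sum_{q=0}^L\Bigl(C\ell\Pr(q\text{ is unsafe})+\mathbb E\bigl[N_q\mathbf 1_{N_q>\ell}\bigr]\Bigr)\le CL\ell^3\varepsilon^{d/2-\gamma},$$

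because the Poisson tail is smaller than every power of $\varepsilon$. Dividing by $L$ and decreasing $\gamma$ completes the proof. ∎

## References

[1] Y. Sepulcre, T. Trigano and Y. Ritov, "Sparse regression algorithm for activity estimation in γ spectrometry," arXiv:1202.6011.

[2] E. Moulines, F. Roueff, A. Souloumiac and T. Trigano, "Nonparametric inference of photon energy distribution from indirect measurements," arXiv:math/0512601.

[3] P. Ilhe, E. Moulines, F. Roueff and A. Souloumiac, "Nonparametric estimation of mark's distribution of an exponential shot-noise process," arXiv:1506.08047.

[4] C. McLean, M. Pauley and J. H. Manton, "Limitations of decision based pile-up correction algorithms," *IEEE Statistical Signal Processing Workshop*, 2018.

[5] T. Bendory, "Robust recovery of positive stream of pulses," arXiv:1503.08782.

[6] G. Schiebinger, E. Robeva and B. Recht, "Superresolution without separation," arXiv:1506.03144.

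[7] Q. Denoyelle, V. Duval and G. Peyré, "Support recovery for sparse deconvolution of positive measures," arXiv:1506.08264.

[8] P. Liu and H. Zhang, "A theory of computational resolution limit for line spectral estimation," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[9] P. Liu, Y. He and H. Ammari, "A mathematical theory of resolution limits for super-resolution of positive sources," arXiv:2211.13541.

[10] P. Heinrich and J. Kahn, "Optimal rates for finite mixture estimation," arXiv:1507.04313.

[11] É. Gassiat and Z. Naulet, "Minimax estimation of the order of separated Gaussian location mixtures," arXiv:2612.04129.

[12] C. Wen, J. Lu, Q. Jiang and C. K. Chui, "Fisher information and the minimum mean-square error for locating closely spaced point sources," arXiv:2610.32018.

[13] E. Betzig, "Proposed method for molecular optical imaging," *Optics Letters*, vol. 20, 1995.

[14] Y. Li and Y. Chi, "Stable separation and super-resolution of mixture models," arXiv:1506.07347.

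[15] N. Ho and X. Nguyen, "Convergence rates of parameter estimation for some weakly identifiable finite mixtures," *Ann. Statist.*, vol. 44, 2016.

[16] B. G. Lindsay, "Moment matrices: applications in mixtures," *Ann. Statist.*, vol. 17, 1989.

[17] D. Dacunha-Castelle and É. Gassiat, "The estimation of the order of a mixture model," *Bernoulli*, vol. 3, 1997.

[18] B. R. Hunt, T. Sauer and J. A. Yorke, "Prevalence: a translation-invariant 'almost every' on infinite-dimensional spaces," *Bull. Amer. Math. Soc.*, vol. 27, 1992.

[19] B. R. Hunt and V. Yu. Kaloshin, "Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces," *Nonlinearity*, vol. 12, 1999.

[20] P. Kergin, "A natural interpolation of $C^K$ functions," *J. Approx. Theory*, vol. 29, 1980.

[21] C. A. Micchelli, "A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation," *Rocky Mountain J. Math.*, vol. 10, 1980.

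[22] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017, ch. 4.
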